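# Empirical Optimal Transport between Two Measures of Low Minkowski Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the squared Wasserstein distance can be estimated when both distributions are intrinsically low dimensional. With $n$ observations in $\mathbb R^D$, the worst-case error of the plug-in estimator is of order $n^{-2/D}$ for $D>4$. The rate improves to $n^{-2/d}$ on a twice differentiable $d$-dimensional manifold. For supports that merely have Minkowski dimension $d$, only $\min\{n^{-1/d},n^{-2/D}\}$ was available. We prove that the error is at most $n^{-\min\{1/d+1/D,\,1/2\}+o(1)}$, and that no estimator has a better exponent when $d$ is an integer dividing $D$. The effective dimension is therefore the harmonic mean of the intrinsic and ambient dimensions. The upper bound extends to unequal and fractional dimensions, and it fails if only one support is low dimensional. It rests on a new packing theorem for cyclically monotone sets, which we prove by averaging an entropy chain rule over random sequences of scales.

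## 1 Introduction

*Optimal transport* is a standard way to compare distributions in generative modeling, domain adaptation and two-sample analysis. For probability measures $\mu,\nu$ on the unit ball of $\mathbb R^D$, the quadratic transport cost is

$$W_2^2(\mu,\nu)=\min_{\pi}\int|x-y|^2\,d\pi(x,y),$$

where $\pi$ ranges over the couplings of $\mu$ and $\nu$. Given independent samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$, one usually substitutes the empirical measures $\mu_n,\nu_n$. We study the resulting error

$$\mathcal R_n(\mu,\nu)=\mathbb E\,\bigl|W_2^2(\mu_n,\nu_n)-W_2^2(\mu,\nu)\bigr|.$$

This error suffers from *the curse of dimensionality*. For $D>4$, its worst-case order is $n^{-2/D}$, and other estimators gain at most logarithmic factors (Chizat et al., 2020; Manole and Niles-Weed, 2024). Faster rates are possible when the data have a low intrinsic dimension. If one measure lies on a $d$-dimensional $C^2$ manifold with $d>4$, the rate is $n^{-2/d}$ (Hundrieser et al., 2024).

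A weaker model bounds only the covering numbers of the supports, that is, their *Minkowski dimension*. When $\mu=\nu$, this is enough to obtain the exponent $2/d$ (Weed and Bach, 2019). When $\mu\ne\nu$, existing arguments use either the covering numbers, giving the exponent $1/d$, or the convexity of the dual potentials, giving $2/D$. To our knowledge, it has remained open whether the two properties can be combined, and in particular whether $n^{-2/d}$ survives without a smooth manifold.

We show that they can be combined, and that the correct exponent is $1/d+1/D$. Table 1 compares the rates.

| | Assumption on the supports | Error |
|---|---|---|
| Chizat et al. (2020) | bounded | $n^{-2/D}$ |
| Hundrieser et al. (2024) | one is a $C^2$ manifold of dimension $d$ | $n^{-2/d}$ |
| Hundrieser et al. (2024) | one has Minkowski dimension $d$ | $n^{-1/d}$ |
| **This paper** | both have Minkowski dimension $d$ | $n^{-1/d-1/D}$ |

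*Table 1: Upper bounds up to factors $n^{o(1)}$, when the displayed exponent is below $1/2$. The last rate is minimax optimal when $d$ divides $D$.*

The technical difficulty is to use both supports at once. The natural cells of a convex potential are anisotropic. Cells centered in the first support can have very different shapes from cells centered in the second, so the two corresponding volume estimates cannot be combined directly. We construct a two-parameter family of cells that interpolates between them. Refining either parameter costs an amount of entropy controlled by the change in shape. When the parameter is chosen by a fair coin, the unknown shapes cancel in a telescoping sum.

Our contributions are the following.

1. We prove a packing bound for cyclically monotone subsets of a product of two low dimensional sets. It controls the number of affine pieces needed to approximate a transport potential.
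2. For supports of dimensions $d_1$ and $d_2$, we derive the exponent $\min\{\frac1{2d_1}+\frac1{2d_2}+\frac1D,\frac12\}$ for the plug-in estimator.
3. For an integer $d_1=d_2=d$, we give a minimax lower bound. Its exponent matches when $d$ divides $D$, and otherwise differs by at most $1/(12D)$.

Section 2 describes the dimension assumption. Sections 3 and 4 contain the approximation and estimation results. Section 5 discusses earlier work, and Section 6 concludes. Complete proofs are in the appendix.

### 1.1 Basic Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball of $\mathbb R^D$, $[N]=\{1,\dots,N\}$ and $t_+=\max\{t,0\}$. The polar of a set $U$ is $U^\circ=\{y:\langle x,y\rangle\le1\text{ for all }x\in U\}$. Ellipsoids are nondegenerate and centered at the origin. A convex function $f$ has subdifferential $\partial f$ and conjugate $f^*$. We let $\mathcal N(E,r)$ be the least number of closed balls of radius $r$ that cover $E$, using the supremum norm for function classes. Constants $c,C>0$ may change between lines. They depend only on the dimensions and on the covering constant $K$ defined below.

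## 2 Intrinsic Low Dimensionality of the Marginals

### 2.1 Geometric Motivation

For digits $z_1,z_2\in\{0,\dots,q-1\}$, consider the points

$$x(z)=(z_1/q,\ z_2/q^2),\qquad y(z)=(z_1/q^2,\ z_2/q).$$

Each of the two sets has $N=q^2$ points and is covered by $O(1/r)$ balls of radius $r$, uniformly in $q$. In this sense both are one-dimensional. However,

$$\langle x(z)-x(z'),\,y(z)-y(z')\rangle=N^{-3/2}|z-z'|^2 .$$

Thus exchanging any two partners in the optimal matching raises their total cost by at least $2N^{-3/2}$. For $N$ matched pairs on a line segment, some exchange costs only $O(N^{-2})$.

The larger penalty arises because the fine direction of each set is the coarse direction of the other. Sampling forces mismatches, so it also produces a larger statistical error. More ambient coordinates allow more digits. Our main theorem shows that, in the divisible case, no configuration improves on this mechanism.

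### 2.2 Notion of Intrinsic Dimensionality

**Definition 1 (Covering condition).** For $d>0$ and $K\ge1$, let $\mathcal E(d,K)$ be the class of nonempty compact sets $E\subset\mathbb B$ such that

$$\mathcal N(E,r)\le Kr^{-d}\qquad\text{for all }r\in(0,1].$$

Let $\mathcal P(d,K)$ be the class of probability measures whose support belongs to $\mathcal E(d,K)$.

The upper Minkowski dimension of $E$ is $\dim_{\rm M}E=\limsup_{r\downarrow0}\log\mathcal N(E,r)/\log(1/r)$. A compact $E\subset\mathbb B$ with $\dim_{\rm M}E<d$ belongs to $\mathcal E(d,K)$ for some $K$. Manifolds, Lipschitz images of cubes, finite unions of these, and self-similar fractals are all admitted.

## 3 Approximation Results

### 3.1 Preparation

Fix $E\in\mathcal E(d_1,K)$ and $F\in\mathcal E(d_2,K)$, and put

$$\gamma=\frac1{2d_1}+\frac1{2d_2}+\frac1D .$$

**Definition 2 (Potentials).** The class $\mathcal F(E,F)$ consists of the functions

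$$f(x)=\max_{y\in F}\{\langle x,y\rangle-g(y)\},$$

where $g:F\to[-2,2]$ is continuous. It is equipped with the supremum norm on $E$.

**Definition 3 (Separated family).** Pairs $(x_a,y_a)\in E\times F$, $a\in[N]$, form an *$\varepsilon$-separated family* if some convex $f:\mathbb R^D\to\mathbb R$ satisfies $y_a\in\partial f(x_a)$ for all $a$, and

$$\langle x_a-x_{a'},\,y_a-y_{a'}\rangle\ge\varepsilon\qquad\text{for all }a\ne a'.$$

The first requirement says that the family is cyclically monotone, so it is an optimal matching. The second says that every exchange of two partners has a definite cost.

### 3.2 Approximation with Two Low Dimensional Sets

**Theorem 4 (Packing bound).** For $\varepsilon\in(0,1]$, every $\varepsilon$-separated family in $E\times F$ has at most

$$N(\varepsilon):=\varepsilon^{-1/\gamma}\exp\bigl(C\sqrt{\log(e/\varepsilon)}\bigr)$$

elements, where $C=C(d_1,d_2,D,K)$.

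**Corollary 5 (Approximation and entropy).** Every $f\in\mathcal F(E,F)$ is within $\varepsilon$ on $E$ of a maximum of at most $N(\varepsilon)$ affine functions. After enlarging $C$, we also have $\log\mathcal N(\mathcal F(E,F),\varepsilon)\le N(\varepsilon)$.

For $d_1=d_2=D$, the exponent $1/\gamma$ is the classical value $D/2$ (Dudley, 1974; Bronshtein, 1976). For $d_1=d_2=d$, it is $dD/(d+D)$.

**Proof Outline of Theorem 4.** Fix a large base $m$. To each point of the family and each pair of radii $(m^{-i},m^{-j})$, we attach a *box*. This is a product of two ellipsoids, polar to each other up to the factor $m^{-i-j}$, that lies close to the graph of $\partial f$.

We then identify a uniformly random point of the family in stages. First we reveal its $x$-coordinate to accuracy $m^{-u}$ and its $y$-coordinate to accuracy $m^{-v}$. The covering conditions bound the entropy of this stage. Next we reveal smaller and smaller boxes, increasing $i$ or $j$ by one at each step.

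Volume comparisons bound the entropies of the two possible steps by $\Theta(i+1,j)-\Theta(i,j)$ and $\Theta(i,j)-\Theta(i,j+1)$, where $\Theta$ is a bounded statistic of the shape of the box. Averaging the two bounds removes $\Theta(i,j)$. The remaining difference telescopes when we sum over starting points with $u+v$ fixed. The result is a quadratic inequality for $\log N$, from which $\gamma$ emerges.

## 4 Estimation Results

### 4.1 Estimation Error with Low Dimensionality

**Theorem 6 (Rate of the plug-in estimator).** For all $\mu\in\mathcal P(d_1,K)$, $\nu\in\mathcal P(d_2,K)$ and $n\ge2$,

$$\mathcal R_n(\mu,\nu)\le\begin{cases}Cn^{-1/2},&\gamma>1/2,\\[2pt] n^{-\gamma}\exp(C\sqrt{\log n}),&\gamma\le1/2.\end{cases}$$

The estimator needs no knowledge of the supports or their dimensions. If the supports have Minkowski dimensions at most $d_1$ and $d_2$, applying the theorem with slightly larger dimensions gives the rate $n^{-\min\{\gamma,1/2\}+o(1)}$. For fixed $\mu\ne\nu$, the same rate holds for $W_2$ itself, since $|s-t|\le|s^2-t^2|/t$ for $s\ge0$ and $t>0$.

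**Proof Outline of Theorem 6.** Duality bounds the error by empirical processes indexed by $\mathcal F(E,F)$ and $\mathcal F(F,E)$, where $E,F$ are the supports. We control them by chaining and Corollary 5.

### 4.2 Minimax Optimal Rate with Low Dimensionality

Let $d\le D$ be a positive integer. Write $D/d=k+\theta$ with $k$ an integer and $\theta\in[0,1)$, and define

$$p=d\Bigl((1-\theta)\frac{k}{k+1}+\theta\,\frac{k+1}{k+2}\Bigr).$$

Direct subtraction gives $\frac{dD}{d+D}-p=\frac{d\,\theta(1-\theta)}{(k+1)(k+2)(k+1+\theta)}$. Since $p\ge dk/(k+1)$, it follows that

$$0\le\frac1p-\Bigl(\frac1d+\frac1D\Bigr)\le\frac{\theta(1-\theta)}{k(k+2)D}\le\frac1{12D}.\tag{1}$$

Define the minimax risk

$$\mathcal M_n=\inf_{\widehat W}\ \sup_{\mu,\nu\in\mathcal P(d,K)}\mathbb E\,\bigl|\widehat W-W_2^2(\mu,\nu)\bigr|,$$

where $\widehat W$ ranges over all estimators based on the two samples.

**Theorem 7 (Lower bounds).** Let $K\ge1$.

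(i) For all $n\ge2$, we have $\mathcal M_n\ge c\max\{n^{-1/2},\ n^{-1/p}/\log n\}$.

(ii) There is a single pair $\mu,\nu\in\mathcal P(d,K)$ such that $\mathcal R_n(\mu,\nu)\ge c\,n^{-1/p}(\log n)^{-12}$ for all sufficiently large $n$.

**Corollary 8 (Exact exponent).** If $d$ divides $D$, then

$$\mathcal M_n=n^{-\min\{1/d+1/D,\ 1/2\}+o(1)},$$

and the plug-in estimator attains this rate. For all integers $1\le d\le D$, we have $\mathcal M_n=n^{-1/2+o(1)}$ if and only if $1/d+1/D\ge1/2$.

Since $p>d/2$ whenever $D>d$, the manifold rate $n^{-2/d}$ is unattainable for all $D>d\ge4$. By part (ii), the plug-in estimator misses it even for one fixed pair of measures. On three-dimensional supports, the parametric exponent holds exactly when $D\le6$, whereas on smooth three-dimensional manifolds it holds for every $D$.

## 5 Comparison with Related Studies

### 5.1 Statistical Optimal Transport

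Weed and Bach (2019) bound $W_2(\mu_n,\mu)$ through covering numbers. Chizat et al. (2020) obtain $n^{-2/D}$ for distinct measures by combining duality with the entropy of convex functions. Manole and Niles-Weed (2024) extend this to smooth costs and prove sharpness. Kato and Wang (2026) study minimax rates when the separation between the measures vanishes.

The closest work is that of Hundrieser et al. (2024). Their *lower complexity adaptation* principle bounds the error through the simpler of the two supports. Stromme (2023) proves a related principle for entropic transport, using covering numbers at a single scale. Our reduction from transport to entropy is that of Chizat et al. and Hundrieser et al. The new ingredient is the entropy bound.

Theorem 6 cannot be deduced from the simpler support alone. For $D=2d$ and $d\ge3$, it gives the exponent $3/(2d)$. If only one support is $d$-dimensional, the error can be as large as $cn^{-4/(3d)}$ (Remark 13). On rough sets, the dimension of the more complex support therefore affects the rate.

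Moment matching was used for transport lower bounds by Niles-Weed and Rigollet (2022) and Manole and Niles-Weed (2024). We apply the priors of Lepski et al. (1999) and Cai and Low (2011) to the digit construction of Section 2.1.

### 5.2 Approximation of Convex Functions

The bounds of Dudley (1974) and Bronshtein (1976) concern convex domains and do not restrict the dimension of the set of slopes. Our boxes are relatives of Macbeath regions (Ewald et al., 1970), and Lemma 10 is a form of their engulfing property. Arya et al. (2022) count such regions by volume in a convex body and its polar. We position the boxes by the parametrization of Minty (1962). Decomposing entropy across scales is standard in fractal geometry (Hochman and Shmerkin, 2012). We are not aware of an earlier use of the two-parameter refinement and cancellation in Lemmas 11 and 12.

## 6 Conclusion

When both marginals have Minkowski dimension $d$, quadratic optimal transport can be estimated with exponent $\min\{1/d+1/D,1/2\}$. This exponent is optimal when $d$ divides $D$, so the influence of the ambient dimension is unavoidable. We have not closed the gap (1) for other integer pairs, and we do not claim sharpness for unequal or fractional dimensions. It also remains open whether the factor $\exp(C\sqrt{\log n})$ can be removed.

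## Appendix A. Supportive Discussion

We use the following standard facts.

**(F1) Convex bodies** (Schneider, 2014). A convex body $\Sigma\subset\mathbb R^D$ with centroid $0$ satisfies $-\Sigma\subset D\Sigma$. John's theorem, applied to $\Sigma\cap(-\Sigma)$, then gives an ellipsoid $V$ with $V\subset\Sigma\subset D^{3/2}V$.

**(F2) Brouwer's theorem.** A continuous map $\Phi:\mathbb B\to\mathbb R^D$ with $\langle\Phi(w),w\rangle\ge0$ on the unit sphere has a zero in $\mathbb B$.

**(F3) Gibbs' inequality.** If a random variable $Z$ takes finitely many values and positive weights satisfy $\sum_zw(z)\le W$, then its Shannon entropy satisfies $H(Z)\le\log W-\mathbb E\log w(Z)$.

**(F4) Duality** (Villani, 2009, Theorem 5.10). For probability measures $\mu,\nu$ on compact sets $E,F\subset\mathbb B$,

$$W_2^2(\mu,\nu)=\int|x|^2d\mu+\int|y|^2d\nu-2\min_{(f,g)}\Bigl(\int f\,d\mu+\int g\,d\nu\Bigr).$$

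The minimum is over pairs with $f(x)=\max_{y\in F}\{\langle x,y\rangle-g(y)\}$ and $g(y)=\max_{x\in E}\{\langle x,y\rangle-f(x)\}$. Such functions are $1$-Lipschitz. Normalizing $\min_Fg=0$ gives $0\le g\le2$ on $F$ and $|f|\le1$ on $E$. Hence $f\in\mathcal F(E,F)$ and $g\in\mathcal F(F,E)$.

**(F5) Chaining** (von Luxburg and Bousquet, 2004, Theorem 16, with symmetrization). For a class $\mathcal F$ of continuous functions bounded by $3$ on a compact set, and any $\delta\in[0,1]$,

$$\mathbb E\sup_{f\in\mathcal F}\Bigl|\int f\,d(\mu_n-\mu)\Bigr|\le C\delta+\frac C{\sqrt n}\int_\delta^3\sqrt{\log(2\mathcal N(\mathcal F,\varepsilon))}\,d\varepsilon .$$

**(F6) Moment matching** (Lepski et al., 1999; Cai and Low, 2011, Lemma 1). There is an absolute constant $c_0>0$ with the following property. For every even $J\ge2$, there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ with equal moments up to order $J$ and with $\int|t|\,d\pi_1-\int|t|\,d\pi_0\ge c_0/J$.

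## Appendix B. Proof of Main Results

### B.1 About Theorem 4

Fix an $\varepsilon$-separated family and its convex function $f$. Adding $(|x|-1)_+^2$ to $f$ preserves the relations $y_a\in\partial f(x_a)$. We may therefore assume that both $f$ and $f^*$ are finite and superlinear. Define

$$\Delta(x,y)=f(x)+f^*(y)-\langle x,y\rangle .$$

This function is continuous, nonnegative and convex in each argument. It vanishes exactly when $y\in\partial f(x)$. Expanding the inequality $\Delta(x,y')+\Delta(x',y)\ge0$ gives

$$\langle x-x',y-y'\rangle\ge-\Delta(x,y)-\Delta(x',y').\tag{2}$$

#### B.1.1 Boxes as Preparation

Put $\kappa=1/(2D^{3/2})$. A *box of height $\eta>0$* is a tuple $b=(x,y,U,V)$, where $U$ and $V=\eta U^\circ$ are ellipsoids and

$$\Delta\le3\eta\quad\text{on }(x+\kappa U)\times(y+\kappa V).$$

Note that also $U=\eta V^\circ$. We call $(x,y)$ the *center* of $b$, and we write $\lambda b$ for the set $(x+\lambda U)\times(y+\lambda V)$.

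**Lemma 9 (Existence).** Let $y_0\in\partial f(x_0)$ and $\rho,\sigma>0$. There is a box $b=(x,y,U,V)$ of height $\eta=\rho\sigma$ such that

$$|x-x_0|\le\rho,\qquad|y-y_0|\le\sigma,\qquad(x_0,y_0)\in(3/\kappa)\,b .$$

**Proof.** *The center.* For each $x$, the set $\Sigma(x)=\{y:\Delta(x,y)\le\eta\}$ is a convex body, and these bodies are locally uniformly bounded in $x$. Since $\min_y\Delta(x,y)=0$, the level set $\{y:\Delta(x,y)=\eta\}$ is the boundary of $\Sigma(x)$ and has measure zero. By dominated convergence, the centroid $\bar y(x)$ of $\Sigma(x)$ is continuous in $x$.

Let $\Phi(w)=w+(\bar y(x_0+\rho w)-y_0)/\sigma$. Inequality (2) gives $\langle\Phi(w),w\rangle\ge|w|^2-1$, so (F2) provides a zero $w\in\mathbb B$. Set

$$x=x_0+\rho w,\qquad y=\bar y(x)=y_0-\sigma w .$$

*The ellipsoids.* By (F1), choose $V$ with $V\subset\Sigma(x)-y\subset D^{3/2}V$, and let $U=\eta V^\circ$. Fix $\xi\in\kappa U$. Then

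$$|\langle\xi,y'-y''\rangle|\le\eta\qquad\text{for all }y',y''\in\Sigma(x).$$

Choose $y_*\in\partial f(x)$. For any $z\in\mathbb R^D$, put $\lambda=\max\{1,\Delta(x,z)/\eta\}$. By convexity, $y_*+(z-y_*)/\lambda\in\Sigma(x)$. Hence $\langle\xi,z-y_*\rangle\le\max\{\eta,\Delta(x,z)\}$, and

$$f(x+\xi)-f(x)=\sup_z\{\langle\xi,z\rangle-\Delta(x,z)\}\le\langle\xi,y_*\rangle+\eta .$$

For every $y'\in\Sigma(x)$ we obtain

$$\Delta(x+\xi,y')\le\Delta(x,y')+\langle\xi,y_*-y'\rangle+\eta\le3\eta .$$

Thus $b$ is a box.

*The original point.* We have $\langle x-x_0,y-y_0\rangle=-\eta|w|^2\le0$. Applying (2) to $(x,y+\zeta)$ and $(x_0,y_0)$ therefore gives $\langle x_0-x,\zeta\rangle\le3\eta$ for all $\zeta\in\kappa V$. This means $x_0-x\in(3/\kappa)U$. In the same way, $y_0-y\in(3/\kappa)V$. ∎

Let $b,b'$ be boxes of heights $\eta\ge\eta'$. We say that they *touch* if there are points $(\tilde x,\tilde y)\in\frac\kappa2b$ and $(\tilde x',\tilde y')\in\frac\kappa2b'$ with

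$$\langle\tilde x-\tilde x',\tilde y-\tilde y'\rangle\le16\eta .$$

**Lemma 10 (Engulfing).** There is $\Lambda=\Lambda(D)\ge5$ with the following property. If $b,b'$ touch and $\eta\ge\eta'$, then $U'\subset\Lambda U$, $V'\subset\Lambda V$, and $\lambda b'\subset(\lambda\Lambda)b$ for all $\lambda\ge1$.

**Proof.** Put $\delta_x=\tilde x-\tilde x'$ and $\delta_y=\tilde y-\tilde y'$. Take arbitrary $\xi\in\frac\kappa2U$, $\xi'\in\frac\kappa2U'$, $\zeta\in\frac\kappa2V$ and $\zeta'\in\frac\kappa2V'$. By (2),

$$\langle\delta_x+\xi-\xi',\ \delta_y+\zeta-\zeta'\rangle\ge-6\eta .$$

First keep only one of the four perturbations, and use both of its signs. Since $\langle\delta_x,\delta_y\rangle\le16\eta$, each of

$$|\langle\xi,\delta_y\rangle|,\quad|\langle\xi',\delta_y\rangle|,\quad|\langle\delta_x,\zeta\rangle|,\quad|\langle\delta_x,\zeta'\rangle|$$

is at most $22\eta$. Next keep only $\xi'$ and $\zeta$. This gives $\langle\xi',\zeta\rangle\le(6+16+22+22)\eta=66\eta$.

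As $U=\eta V^\circ$, these bounds imply $\delta_x\in(44/\kappa)U$ and $U'\subset(264/\kappa^2)U$. It follows that $x'-x=(x'-\tilde x')-\delta_x+(\tilde x-x)\in CU$. Exchanging the roles of the two coordinates gives $V'\subset CV$ and $y'-y\in CV$. The claimed inclusions follow. ∎

#### B.1.2 Entropy of One Refinement

Fix a real number $m\ge e$, to be chosen later. Until the end of Section B.1, Shannon entropies are taken to base $m$.

For each $a\in[N]$ and $(i,j)\in\mathbb Z^2$, fix a box $b_{ij}(a)$ given by Lemma 9 at $(x_a,y_a)$ with $\rho=m^{-i}$ and $\sigma=m^{-j}$. We record two properties.

* The box $b_{ij}(a)$ touches $b_{i+1,j}(a)$ and $b_{i,j+1}(a)$. Indeed, their centers differ by at most $2\rho$ in $x$ and $2\sigma$ in $y$.
* Let $L$ be the least integer with $(6\Lambda/\kappa)^2m^{-L}<\varepsilon$. If $i+j=L$ and $a\ne a'$, then $b_{ij}(a)$ and $b_{ij}(a')$ do not touch. Otherwise Lemmas 9 and 10 would place both $(x_a,y_a)$ and $(x_{a'},y_{a'})$ in $(3\Lambda/\kappa)b_{ij}(a)$. This would give $\langle x_a-x_{a'},y_a-y_{a'}\rangle\le(6\Lambda/\kappa)^2m^{-L}<\varepsilon$.

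The definition of $L$ implies

$$L\ge1,\qquad L\log m\le\log(1/\varepsilon)+\log m+C.\tag{3}$$

*Shapes.* Write the semi-axes of the first ellipsoid of $b_{ij}(a)$ as $m^{-i+\omega_\ell}$, where $\omega_\ell=\omega_\ell(i,j,a)$ and $\ell\in[D]$. The second ellipsoid then has semi-axes $m^{-j-\omega_\ell}$. Let $A$ be uniform on $[N]$. For integers $s,t\ge0$, define

$$\Theta_{st}(i,j)=\mathbb E\sum_{\ell=1}^D\max\bigl\{-t-1,\ \min\{\omega_\ell(i,j,A),\ s+1\}\bigr\}.$$

For fixed $s,t$, this function takes values in an interval of length $D(s+t+2)$.

*Representatives.* Fix $(u,v)\in\mathbb Z^2$, and put $r=m^{-u}$ and $R=m^{-v}$. Partition $E$ into at most $Km^{d_1u_+}$ pieces, each inside a ball of radius $r$. Partition $F$ into at most $Km^{d_2v_+}$ pieces, each inside a ball of radius $R$. Two indices belong to the same *group* if their $x$-coordinates share a piece and their $y$-coordinates share a piece.

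Within a group, any two boxes with first scale index at least $u$ and second scale index at least $v$ have centers satisfying

$$|x-x'|\le4r,\qquad|y-y'|\le4R.\tag{4}$$

For each $i\ge u$, $j\ge v$ and each group, choose a maximal set of indices whose boxes $b_{ij}$ pairwise do not touch. Call these indices representatives. Assign each index to a representative in its own group whose box touches its box. Let $Z_{ij}$ be the representative assigned to $A$.

By (4), all boxes $b_{uv}$ in one group touch, so each group has one representative at $(u,v)$. Together with the choice of $L$, this gives

$$H(Z_{uv})\le d_1u_++d_2v_++2\log_mK,\qquad Z_{ij}=A\ \text{ when }i+j=L.\tag{5}$$

The variables $Z_{ij}$ depend on $(u,v)$. The functions $\Theta_{st}$ do not.

**Lemma 11 (One refinement).** Let $i=u+s$ and $j=v+t$ with $s,t\ge0$. Then

$$H(Z_{i,j+1}\mid Z_{ij})\le\Theta_{st}(i,j)-\Theta_{st}(i,j+1)+\frac C{\log m},\tag{6}$$

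$$H(Z_{i+1,j}\mid Z_{ij})\le\Theta_{st}(i+1,j)-\Theta_{st}(i,j)+\frac C{\log m}.\tag{7}$$

**Proof.** Let $\eta'=m^{-i-j-1}$ be the height of the refined boxes. To prove (6), put

$$r_+=mr=m^{-i+s+1},\qquad r_-=\eta'/R=m^{-i-t-1}.$$

For an ellipsoid $U$ with semi-axes $l_1,\dots,l_D$, define

$$\mathcal V(U)=\prod_{\ell=1}^D\max\{r_-,\min\{l_\ell,r_+\}\}.$$

The set $(U\cap r_+\mathbb B)+r_-\mathbb B$ contains the cross-polytope whose half-axes are these $D$ factors. It is contained in the rectangle whose half-sides are twice these factors. Therefore, for $\lambda\in[\kappa/2,\Lambda^3]$,

$$c\,\mathcal V(U)\le\operatorname{vol}\bigl(\lambda(U\cap r_+\mathbb B)+r_-\mathbb B\bigr)\le C\,\mathcal V(U).\tag{8}$$

Condition on $Z_{ij}=z$, and write $b_{ij}(z)=(x,y,U,V)$. For each possible value $z'$ of $Z_{i,j+1}$, write $b_{i,j+1}(z')=(x',y',U',V')$ and define

$$T(z')=x'+\tfrac\kappa2(U'\cap r_+\mathbb B)+r_-\mathbb B .$$

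*These sets are disjoint.* Suppose that $T(z')$ meets $T(z'')$. Then there are $\tilde x'\in x'+\frac\kappa2U'$ and $\tilde x''\in x''+\frac\kappa2U''$ with $|\tilde x'-\tilde x''|\le2r_-$. Both representatives belong to the group of $z$, so (4) gives

$$\langle\tilde x'-\tilde x'',y'-y''\rangle\le8r_-R=8\eta'.$$

Their boxes touch, and hence $z'=z''$.

*They lie in a common set.* Choose an index $a$ that is assigned to $z$ at $(i,j)$ and to $z'$ at $(i,j+1)$. In the sequence

$$b_{i,j+1}(z'),\quad b_{i,j+1}(a),\quad b_{ij}(a),\quad b_{ij}(z),$$

consecutive boxes touch and the heights do not decrease. Lemma 10 gives $x'+U'\subset x+\Lambda^3U$. Also $|x'-x|\le4r_+$ by (4). Consequently,

$$T(z')\subset x+\Lambda^3(U\cap r_+\mathbb B)+r_-\mathbb B .$$

By (8), these two observations yield $\sum_{z'}\mathcal V(U')\le C\mathcal V(U)$. Apply (F3) and average over $z$ to obtain

$$H(Z_{i,j+1}\mid Z_{ij})\le\mathbb E\log_m\mathcal V(U)-\mathbb E\log_m\mathcal V(U')+\frac C{\log m}.$$

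Here $U$ and $U'$ belong to the boxes of the two representatives of $A$. By Lemma 10, touching boxes of equal height have ordered semi-axes that agree up to a factor $\Lambda$. We may thus replace these boxes by $b_{ij}(A)$ and $b_{i,j+1}(A)$, at a further cost $C/\log m$. The two expectations become $-Di+\Theta_{st}(i,j)$ and $-Di+\Theta_{st}(i,j+1)$. This proves (6).

For (7), repeat the argument in the $y$-coordinate, with the radii

$$R_+=mR=m^{-j+t+1},\qquad R_-=\eta'/r=m^{-j-s-1}.$$

The relevant semi-axes are $m^{-j-\omega_\ell}$, at both $(i,j)$ and $(i+1,j)$. Truncating $-\omega_\ell$ to $[-s-1,t+1]$ gives the negative of the truncation of $\omega_\ell$ to $[-t-1,s+1]$. The two expectations are therefore $-Dj-\Theta_{st}(i,j)$ and $-Dj-\Theta_{st}(i+1,j)$. Their difference gives (7). ∎

#### B.1.3 Proof of the Packing Bound

Write $P=\log_mN=H(A)$.

**Lemma 12 (Cancellation).** Let $S\ge0$ be an integer, and let $\mathcal I$ be a finite interval of integers. Then

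$$\sum_{u\in\mathcal I}\bigl(P-d_1u_+-d_2(L-S-u)_+\bigr)\le\frac D4S(S+3)+\frac{C(S+1)|\mathcal I|}{\log m}.$$

**Proof.** Fix $u\in\mathcal I$ and put $v=L-S-u$. Consider a path of $S$ steps from $(u,v)$, each increasing one coordinate by one. It ends on the line $i+j=L$, where $Z_{ij}=A$. Use the chain rule and the fact that conditioning reduces entropy. They bound $P$ by $H(Z_{uv})$ plus the sum of the conditional entropies of each variable on the path given its predecessor.

Average this inequality over all $2^S$ paths. For $s+t<S$, a uniformly random path visits $(u+s,v+t)$ with probability $\beta_{st}=\binom{s+t}{s}2^{-s-t}$. It then takes each possible step with probability $1/2$. Adding (6) and (7) cancels $\Theta_{st}(i,j)$, so

$$P-H(Z_{uv})\le\frac12\sum_{s+t<S}\beta_{st}\bigl(h_{st}(u+1)-h_{st}(u)\bigr)+\frac{CS}{\log m},$$

where

$$h_{st}(u)=\Theta_{st}(u+s,\ L-S-u+t+1).$$

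Now sum over $u\in\mathcal I$. For each fixed $(s,t)$, the differences telescope to at most $D(s+t+2)$. Since $\sum_{s+t=\ell}\beta_{st}=1$ for each $\ell$, their total contribution is at most

$$\frac D2\sum_{\ell=0}^{S-1}(\ell+2)=\frac D4S(S+3).$$

Inserting the bound (5) on $H(Z_{uv})$ completes the proof. ∎

**Proof of Theorem 4.** Suppose first that $P\ge1$. We claim that

$$\gamma P\le L+5+\frac{C_1P}{\log m},\tag{9}$$

where $C_1$ does not depend on $m$ or $\varepsilon$. Set

$$u_1=\lfloor P/d_1\rfloor,\quad v_1=\lfloor P/d_2\rfloor,\quad S=\lfloor2P/D\rfloor,\quad M=u_1+v_1+S-L+1 .$$

Then $2\gamma P-L-2\le M\le2\gamma P$. If $M\le0$, the claim is immediate.

Otherwise apply Lemma 12 to $\mathcal I=\{L-S-v_1,\dots,u_1\}$, which has $M$ elements. On this interval, $u\le u_1$ and $L-S-u\le v_1$. Hence

$$\sum_{u\in\mathcal I}d_1u_+\le\frac{P^2}{2d_1}+\frac P2,\qquad\sum_{u\in\mathcal I}d_2(L-S-u)_+\le\frac{P^2}{2d_2}+\frac P2 .$$

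Also $\frac D4S(S+3)\le P^2/D+3P/2$. We obtain

$$MP\le\gamma P^2+\frac52P+\frac{C_1P^2}{\log m}.$$

Dividing by $P$ and using $M\ge2\gamma P-L-2$ proves (9).

Multiplying (9) by $\log m$ and applying (3) gives

$$\Bigl(\gamma-\frac{C_1}{\log m}\Bigr)\log N\le\log(1/\varepsilon)+6\log m+C .$$

Choose $\log m=\sqrt{\log(e/\varepsilon)}+2C_1/\gamma$. Since $(1-t)^{-1}\le1+2t$ on $[0,1/2]$, we conclude that

$$\log N\le\gamma^{-1}\log(1/\varepsilon)+C\sqrt{\log(e/\varepsilon)} .$$

If $P<1$ for this choice of $m$, then $\log N<\log m$ and the same bound holds. ∎

**Proof of Corollary 5.** Let $f\in\mathcal F(E,F)$. For each $x\in E$, choose a maximizer $y(x)\in F$ in Definition 2. It is a subgradient of $f$ at $x$. By Theorem 4, there is a maximal $\varepsilon$-separated family $(x_a,y_a)$ among the pairs $(x,y(x))$, and it has at most $N(\varepsilon)$ elements.

By maximality, for every $x\in E$ there is an index $a$ with

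$$0\le f(x)-f(x_a)-\langle y_a,x-x_a\rangle\le\langle x-x_a,y(x)-y_a\rangle<\varepsilon .$$

Thus the maximum of the affine minorants $x\mapsto\langle x,y_a\rangle-g(y_a)$ is within $\varepsilon$ of $f$ on $E$.

Round their slopes and intercepts to fixed $\varepsilon$-nets of $\mathbb B$ and $[-2,2]$. This gives

$$\log\mathcal N(\mathcal F(E,F),3\varepsilon)\le(D+1)N(\varepsilon)\log(C/\varepsilon).$$

Rescaling $\varepsilon$ and enlarging the constant in $N(\varepsilon)$ proves the entropy bound. ∎

### B.2 Proof of the Bound for the Estimation Error

**Proof of Theorem 6.** Let $E,F$ be the supports of $\mu,\nu$. Apply (F4) with these sets to both $(\mu,\nu)$ and $(\mu_n,\nu_n)$. The second moments contribute $O(n^{-1/2})$ in expectation. The two minima differ by at most

$$\sup_{f\in\mathcal F(E,F)}\Bigl|\int f\,d(\mu_n-\mu)\Bigr|+\sup_{g\in\mathcal F(F,E)}\Bigl|\int g\,d(\nu_n-\nu)\Bigr|.$$

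Corollary 5 applies to both classes, because $\gamma$ is symmetric in $d_1,d_2$.

If $\gamma>1/2$, the integral in (F5) converges at zero, and we take $\delta=0$. If $\gamma\le1/2$, take $\delta=n^{-\gamma}$. The integral is then at most

$$e^{C\sqrt{\log n}}\,\delta^{1-1/(2\gamma)}\log(3/\delta)=e^{C\sqrt{\log n}}\,n^{1/2-\gamma}\log(3/\delta).$$

Absorbing the logarithm into the exponential proves the theorem. ∎

### B.3 Proof for the Minimax Rate

#### B.3.1 Grids with Reversed Digits

Split the $D$ coordinates into $d$ blocks. Let $\theta d$ blocks have size $k+1$, and let the others have size $k$. If $k_h$ is the size of block $h$, then $p=\sum_hk_h/(k_h+1)$.

For $\varepsilon\in(0,1]$, put $q_h=2\lceil\varepsilon^{-1/(k_h+1)}\rceil$. Let $\mathcal Z$ be the set of integer vectors $z=(z_{h\ell})$ with $0\le z_{h\ell}<q_h$, where $h\in[d]$ and $\ell\in[k_h]$. Its cardinality $N$ satisfies

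$$\varepsilon^{-p}\le N\le4^D\varepsilon^{-p}.$$

For a small constant $c_1=c_1(D)$, define

$$x(z)_{h\ell}=c_1z_{h\ell}\,q_h^{-\ell},\qquad y(z)_{h\ell}=c_1\varepsilon\,z_{h\ell}\,q_h^{\ell}.$$

We check the covering condition. Consider one unscaled block $\{(z_\ell q^{-\ell})_{\ell\le k_h}\}$ and a scale $r\in[q^{-\ell},q^{-\ell+1}]$ with $\ell\le k_h$. There are $q^{\ell-1}$ choices for the first $\ell-1$ digits. Coordinate $\ell$ needs at most $2q^{-\ell+1}/r$ intervals of length $r$, and each later coordinate needs one. The block is thus covered by $2/r$ cubes of side $r$. This remains true for $r<q^{-k_h}$, since the block has $q^{k_h}$ points.

The product of the blocks is therefore covered by $(2/r)^d$ such cubes. Each $y$-block is the corresponding $x$-block with its coordinates reversed, multiplied by $\varepsilon q_h^{k_h+1}\le4^{D+1}$. For small enough $c_1$, both $x(\mathcal Z)$ and $y(\mathcal Z)$ belong to $\mathcal E(d,1)$.

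With $\tau=c_1^2\varepsilon$, we have $\langle x(z),y(z')\rangle=\tau\langle z,z'\rangle$. Consequently,

$$|x(z)-y(z')|^2=\phi(z)+\psi(z')+\tau|z-z'|^2,\tag{10}$$

where $\phi(z)=|x(z)|^2-\tau|z|^2$ and $\psi(z)=|y(z)|^2-\tau|z|^2$. Both take values in $[-1,1]$.

Let $\mu,\nu$ be uniform on the two grids. The first two terms of (10) do not depend on the coupling, and their empirical means are unbiased. The last term vanishes under the population matching. In any empirical coupling, it is at least $\tau$ for each $X_i$ whose label $z$ is absent from the second sample. Hence

$$\mathbb EW_2^2(\mu_n,\nu_n)-W_2^2(\mu,\nu)\ge\tau(1-n/N).\tag{11}$$

**Remark 13 (Both supports matter).** Let $D=2d$, and use $d$ blocks of the form

$$x=c_1(z_1q^{-2},z_2q^{-3}),\qquad y=c_1(z_1q^{-2},z_2q^{-1}),\qquad0\le z_1<q^2,\ \ 0\le z_2<q.$$

The same covering argument places the $x$-grid in $\mathcal E(d,1)$, and the $y$-grid lies in $\mathbb B$. Equations (10) and (11) hold with $\tau=c_1^2q^{-4}$ and $N=q^{3d}$. Taking $q=\lceil(2n)^{1/(3d)}\rceil$ gives an error of at least $cn^{-4/(3d)}$.

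#### B.3.2 Proof of the Lower Bounds

**Proof of Theorem 7(i).** If $\nu$ is the point mass at $0$ and $\mu$ is supported on $\{0,e_1\}$, the cost is a Bernoulli mean. This gives the bound $cn^{-1/2}$. It remains to treat $p>2$ and large $n$.

Use the grids with $\varepsilon=n^{-1/p}$, so that $n\le N\le4^Dn$. Let $\nu$ be uniform on $y(\mathcal Z)$. Since $q_1$ is even, $\mathcal Z$ splits into $N/2$ pairs of points at distance one. For $\delta\in[-1,1]^{N/2}$, let $\mu_\delta$ give masses $(1\pm\delta_\ell)/N$ to the two points of $x(\mathcal Z)$ indexed by pair $\ell$.

Every coupling changes the label of mass at least $N^{-1}\sum_\ell|\delta_\ell|$. Moving exactly this mass within the pairs is feasible. By (10),

$$W_2^2(\mu_\delta,\nu)=W_2^2(\mu_0,\nu)+\frac1N\sum_\ell\bigl(\alpha_\ell\delta_\ell+\tau|\delta_\ell|\bigr),$$

where the coefficients $\alpha_\ell\in[-2,2]$ do not depend on $\delta$.

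Take $J=2\lceil\log n\rceil$. Draw the $\delta_\ell$ independently, either all from $\pi_0$ or all from $\pi_1$, as given by (F6). The two prior means of the cost differ by at least $4\Gamma$, where $\Gamma=c_0\tau/(8J)$. Under either prior, the variance of the cost is at most $5/N$. Since $p>2$, we have $N\Gamma^2\to\infty$. The cost is therefore within $\Gamma$ of its prior mean with probability $1-o(1)$.

Suppose that a sequence of observations hits the two points of pair $\ell$ exactly $n_\ell^+$ and $n_\ell^-$ times. Under the prior built from $\pi_i$, its probability is

$$N^{-n}\prod_\ell\int(1+t)^{n_\ell^+}(1-t)^{n_\ell^-}\,d\pi_i(t).$$

This is the same for $i=0$ and $i=1$ unless some pair is hit more than $J$ times. Each pair has mass $2/N$, so that event has probability at most $N2^{J}/(J+1)!=o(1)$ under either prior. The second sample has the same law in both cases. Hence the two laws of the data have total variation distance $o(1)$.

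Suppose an estimator had error below $\Gamma$ with probability at least $3/4$ for every $\delta$. Comparing it with the midpoint of the two prior means would give a test whose two error probabilities sum to at most $1/2+o(1)$. This contradicts the total variation bound. Thus $\mathcal M_n\ge\Gamma/4\ge cn^{-1/p}/\log n$. ∎

**Proof of Theorem 7(ii).** Let $j_0$ be a large constant. For each $j\ge j_0$, take the grids with $\varepsilon=2^{-j/p}$. They have $N_j\ge2^j$ points and parameter $\tau_j=c_1^22^{-j/p}$. Scale both grids by $s_j=j^{-5}$, and translate both by $o_j=e_1/j$.

Denote the resulting pairs by $(x_a,y_a)$, where $a=(j,z)$. Give label $a$ the mass $w_j/N_j$, where $w_j$ is proportional to $j^{-2}$ and $\sum_jw_j=1$. Let $\mu$ and $\nu$ be the laws of $x_a$ and $y_a$.

The pieces with $s_j\le r/2$ lie within $r/2$ of a line segment, so $C/r$ balls of radius $r$ cover them. The other pieces need at most $\sum_j(2s_j/r)^d\le Cr^{-d}$ balls. After a fixed common dilation, which changes the error only by a constant factor, both measures belong to $\mathcal P(d,1)$. We compute before this dilation.

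Put $\chi_a=\langle o_j,x_a-y_a\rangle$ and

$$G(a,a')=\langle x_a,y_a\rangle+\langle x_{a'},y_{a'}\rangle-2\langle x_a,y_{a'}\rangle+\chi_a-\chi_{a'} .$$

The cost $|x_a-y_{a'}|^2$ equals $G(a,a')$ plus a bounded function of $a$ and a bounded function of $a'$. Within piece $j$, expansion gives $G(a,a')=s_j^2\tau_j|z-z'|^2$. For different pieces $j,j'$, with $i=\min\{j,j'\}$, it gives

$$G(a,a')\ge|o_j-o_{j'}|^2-Cs_i\ge\tfrac14i^{-4}-Ci^{-5}\ge\tfrac18i^{-4}.$$

Thus $G(a,a)=0$, and $G(a,a')\ge s_j^2\tau_j$ whenever $a$ is in piece $j$ and $a'\ne a$.

The argument for (11) now yields, for every $j\ge j_0$,

$$\mathcal R_n(\mu,\nu)\ge w_js_j^2\tau_j(1-n/N_j).$$

For large $n$, choose $j=\lceil\log_2(2n)\rceil$. The right side is then at least $cn^{-1/p}(\log n)^{-12}$. ∎

**Proof of Corollary 8.** The first statement follows from Theorems 6 and 7, because (1) gives $1/p=1/d+1/D$ when $\theta=0$. The same theorems give $\mathcal M_n=n^{-1/2+o(1)}$ whenever $1/d+1/D\ge1/2$.

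If $1/d+1/D<1/2$, there are three cases:

* $d=3$ and $D\ge7$, where $p\ge25/12$;
* $d=4$ and $D\ge5$, where $p\ge13/6$;
* $d\ge5$, where $p\ge5/2$.

In each case $p>2$, so Theorem 7(i) excludes the exponent $1/2$. ∎
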